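# The Trap of Clipping: Convergence of Heterogeneous-Agent PPO Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipped policy updates drive some of the most widely used algorithms in cooperative *multi-agent reinforcement learning* (MARL). Their theoretical support comes from *Heterogeneous-Agent Mirror Learning* (HAML), according to which HAPPO improves the joint return monotonically and converges to Nash equilibria. We show that the second claim is false, and that no algorithm can recognise the games in which it holds. For every rational clipping range and discount factor, we turn each Turing machine into a cooperative Markov game with noisy rewards and fixed numbers of agents and states. Started from the uniform policy, with an exact critic and exact maximisation, HAPPO approaches the Nash equilibria if the machine halts. Otherwise, its Nash gap stays above a constant forever, and its return converges to a value below that of every equilibrium. This holds for all update orders, although no action ever has probability zero. We also prove what remains true: for almost every reward function, ratio-constrained updates in random order converge to a single Nash equilibrium, at a geometric rate set by the clipping parameter.

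## 1 Introduction

*Proximal policy optimisation* (PPO) [5] stabilises learning by clipping the likelihood ratio between consecutive policies. Its multi-agent descendants, MAPPO [6] and HAPPO [2], are standard tools for training teams. HAPPO updates the agents one at a time, in a random order, so that each responds to the changes made before its turn.

Kuba et al. [1] explained its success by extending *mirror learning* [4] to teams. Their Fundamental Theorem states that every HAML algorithm improves the return monotonically, that its values converge to those of a Nash equilibrium, and that all its limit points are equilibria. HAPPO is a principal application, there and in the journal version [3]. The conclusion agrees with a common intuition. Learning in general games can be as complex as arbitrary computation [15], but a team that improves one shared objective at every step should have no room for such behaviour.

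In this paper, we prove that it has enough room. **Whether HAPPO approaches Nash equilibrium in a given cooperative Markov game is undecidable** (Theorem 1). When it does, no computable function of the game bounds the time that it takes. When it does not, it can end up strictly worse than the worst equilibrium. Our construction involves no estimation error, and it works for every order of the agents and every way of breaking ties. It applies equally to MAPPO without parameter sharing. To our knowledge, this is the first undecidability result for a monotonically improving learning rule in common-reward games.

We then recover the guarantee where we can. Outside a null set of reward functions, the policies converge and their Nash gap is $O((1-\epsilon)^k)$ after $k$ iterations (Theorem 2). Adding any positive constant to the largest permitted probability restores convergence to the Nash set in every game.

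## 2 Problem Formulations

We follow the notation of [1]. A cooperative Markov game $\langle\mathcal N,\mathcal S,\boldsymbol{\mathcal A},r,P,\gamma,d\rangle$ has $n$ agents, finitely many states and actions, a joint reward $r$, a discount factor $\gamma\in(0,1)$, and a positive initial distribution $d$. A joint policy $\boldsymbol\pi$ is a product of tabular policies $\pi^i$. Its value, state-action value and advantage functions are $V_{\boldsymbol\pi}$, $Q_{\boldsymbol\pi}$ and $A_{\boldsymbol\pi}$. Its return is $J(\boldsymbol\pi)=\mathbb E_{s\sim d}V_{\boldsymbol\pi}(s)$.

Let $Q^i_{\boldsymbol\pi}(s,b)$ be the value of agent $i$'s action $b$ when its teammates follow $\boldsymbol\pi$. The *local gap* and the *Nash gap* are

$$\delta^i_{\boldsymbol\pi}(s)\triangleq\max_bQ^i_{\boldsymbol\pi}(s,b)-V_{\boldsymbol\pi}(s),\qquad \mathrm{Gap}(\boldsymbol\pi)\triangleq\max_{i,\hat\pi^i}J(\hat\pi^i,\boldsymbol\pi^{-i})-J(\boldsymbol\pi).$$

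A Nash equilibrium is a policy of zero Nash gap. The performance difference identity, $V_{\boldsymbol\pi'}-V_{\boldsymbol\pi}=(I-\gamma P_{\boldsymbol\pi'})^{-1}\mathbb E_{\mathbf a\sim\boldsymbol\pi'}A_{\boldsymbol\pi}(\cdot,\mathbf a)$, gives

$$d(s)\,\delta^i_{\boldsymbol\pi}(s)\le \mathrm{Gap}(\boldsymbol\pi)\le\frac{1}{1-\gamma}\max_{j,s'}\delta^j_{\boldsymbol\pi}(s').\tag{1}$$

We abbreviate $V_{\boldsymbol\pi_k}$ to $V_k$, and similarly for other quantities. At iteration $k$, the agents update in some order. The **score** of agent $i$'s action $b$ at state $s$ is

$$q^i(b)\triangleq\mathbb E\big[Q_k(s,\mathbf a)\mid a^i=b\big],$$

where the predecessors of $i$ act by their new policies and the other agents by their old ones. The critic $Q_k$ stays fixed throughout the iteration.

The agents' gains in score telescope to $\mathbb E_{\mathbf a\sim\boldsymbol\pi_{k+1}}A_k(s,\mathbf a)$. Hence, as in [1, Lemma 2], if all gains at all states are non-negative, then

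$$V_{k+1}(s)-V_k(s)\ \ge\ \sum_i\big\langle\pi^i_{k+1}(\cdot|s)-\pi^i_k(\cdot|s),\,q^i\big\rangle\ \ge\ 0.\tag{2}$$

## 3 The State of Affairs in Clipped MARL

Fix a clipping range $0<\alpha<1<\beta$, and write $\epsilon=1-\alpha$ and $\lambda=\beta/\alpha$. The usual choice is $\beta=1+\epsilon$. At each state, a HAPPO agent with current distribution $\pi$ chooses a new distribution $p$ to maximise

$$\mathbb E\Big[\min\Big(\tfrac{p(a^i)}{\pi(a^i)}\hat A,\ \mathrm{clip}\big(\tfrac{p(a^i)}{\pi(a^i)},\alpha,\beta\big)\hat A\Big)\Big].\tag{3}$$

Here $a^i\sim\pi$, the teammates act as in the definition of the score, and $\hat A$ is an advantage estimate. This is Equation (11) of [2], with the predecessors' importance weight absorbed into the expectation.

### 3.1 Penalty *vs.* Constraint

Clipping need not keep the ratio within $[\alpha,\beta]$ [8], and it can harm exploration [9]. In the version of (3) written in [1], $\hat A$ is the exact advantage of the agent and its predecessors. That version admits an elementary failure.

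**Proposition 1 (Trap of Collapse).** *Consider two agents and one state, with $r(0,0)=1$, $r(0,1)=2$, $r(1,0)=0$ and $r(1,1)=3$. Suppose that $1/\beta<\pi_0^1(0)<1$, that $\pi^2_0(0)>1/2$, and that agent 1 updates first, using its exact advantage. Then $\pi^1_1(0)=1$. If actions of probability zero, whose ratio is undefined, are never revived, then $\mathrm{Gap}(\boldsymbol\pi_k)\ge1/3$ for all $k\ge1$.*

One may fairly object that clipping was meant to prevent such a step. We therefore study the update that it is intended to produce.

**Definition 1.** A **clipped step** from $\pi$ is any distribution $p$ that maximises $\langle p,q^i\rangle$ subject to $\alpha\pi(b)\le p(b)\le\beta\pi(b)$ for all $b$. The step *raises* $b$ if $p(b)=\beta\pi(b)$, and *lowers* $b$ if $p(b)=\alpha\pi(b)$. A **run** is a sequence of joint policies in which, at every iteration, each agent takes a clipped step at each state. In a *simultaneous run*, no agent has predecessors.

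Runs preserve full support, and they improve the value of every state by (2). Moreover, unmodified HAPPO produces exactly these sequences when rewards are noisy.

**Lemma 1 (Noise Makes the Clip Exact).** *Let $|r|\le1$, and let each observed reward carry independent fair noise $\pm\nu$, where $\nu>6/(1-\gamma)$. Let $\hat A$ be the temporal-difference residual, or any generalised advantage estimate [7], computed with the exact value function. From a policy of full support, the maximisers of (3) are precisely the clipped steps.*

In this setting, simultaneous runs are those of MAPPO without parameter sharing. Both results are proved in Appendix A.

### 3.2 Revisiting the Known Guarantees

**Mirror learning.** The convergence proof in [1] uses, at a *limit* policy, that an agent can move towards any action at no first-order cost. The drift of HAPPO has this property in the interior of the simplex. As $\pi(b)\to0$, however, its $b$-term tends to $p(b)\,\mathbb E[\max(\hat A,0)\mid b]$, which is linear in $p(b)$. One can also read a run as HAML with zero drift, since the ratio constraint contains a ball in the metric $\min(1,\max_{s,b}|\log(\pi'(b|s)/\pi(b|s))|)$. That neighbourhood degenerates at the boundary too. The theory in [2] assumes a uniform lower bound on probabilities, which clipping does not enforce.

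**Convergence results.** Global guarantees for variants of PPO-Clip concern a single agent [10, 11]. For teams, convergence is known for projected and natural policy gradients with small steps [12, 13]. Swenson et al. [14] treat best-response dynamics in generic potential games, and our Theorem 2 is in the same spirit.

**Negative results.** Powell [16] showed that coordinate optimisation can cycle under a fixed order, whereas our games defeat all orders at once. Andrade et al. [15] proved that continuous-time replicator dynamics are Turing complete in general matrix games, where there is no common objective to improve. Cycles in general games can also keep dominated actions alive [17], an idea that we borrow. Our task is to sustain both a cycle and a computation while (2) holds.

## 4 The Limits of Heterogeneous-Agent PPO

Throughout Subsections 4.1 and 4.2, the parameters $\alpha$, $\beta$ and $\gamma$ are arbitrary fixed rationals in their ranges.

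### 4.1 Setting up a Clock

We first describe the difficulty informally. No probability can fall faster than $\alpha^k$, so a neglected action that is sometimes profitable influences the teammates at least that strongly. To keep them cycling, we need incentives that decay more slowly. These incentives must be paid for out of the remaining improvement in return, and clipping removes the cost of bad actions at that same rate $\alpha^k$.

The frozen critic provides a way out. We design a state at which, midway through an iteration, the team has moved part of its cost from the immediate reward into the continuation value. Agents that update at that moment remove less cost than they otherwise would. By the end of the iteration, the cost has moved back.

**Lemma 2 (The Slow Clock).** *There exist $n\ge9$, a prime $T\ge5$ with $\theta\triangleq\alpha\lambda^{2/T}<1$, a rational $n$-agent game, and a rational initial policy of full support with the following properties. The states are $s_*,s_0,\dots,s_{T-1}$ and an absorbing state of value zero. Every run, sequential or simultaneous, is the same sequence, and it satisfies:*

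1. *All values $V_k(s)$ and local gaps $\delta^i_k(s)$ are $O(\theta^k)$.*
2. *$V_k(s_\tau)-V_k(s_*)=g_k\,\mathbf 1[k\equiv\tau \bmod T]$, where $c_1\theta^k\le g_k\le c_2\theta^k$ for constants $c_1,c_2>0$.*

The proof is in Appendix B. By the second property, a state that leads into the clock can present its agents with any $T$ common-reward games in rotation. Although these games shrink like $\theta^k$, a clipped step is insensitive to the scale of the scores.

### 4.2 Theoretical Properties of HAPPO

We can now state the main result.

**Theorem 1 (Trap of Clipping).** *There exist integers $n,S$, a rational $c_0>0$, and an algorithm that maps each Turing machine $M$ to a cooperative Markov game $\mathcal G_M$. The game has $n$ agents, $S$ states, rational data, and rewards in $[-1,1]$. Every Nash equilibrium of $\mathcal G_M$ has return at least $c_0$. Every run from the uniform policy, sequential or simultaneous, satisfies the following.*

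1. *If $M$ does not halt on the empty input, then*
$$\mathrm{Gap}(\boldsymbol\pi_k)\ge c_0\ \text{ for all }k,\qquad \lim_{k\to\infty}J(\boldsymbol\pi_k)=0.$$
2. *If $M$ halts, then*
$$\lim_{k\to\infty}\mathrm{Gap}(\boldsymbol\pi_k)=0,\qquad\lim_{k\to\infty}J(\boldsymbol\pi_k)\ge c_0.$$

The proof, in Appendix C, adds one state to the clock. There, a *leader* cycles through $T$ mixed policies. A *bettor* would profit from betting on the leader's phase, even at random. But each individual bet usually loses, and clipping ignores the size of the wins, so the bettor learns to abstain. Meanwhile, four agents simulate $M$ in the ratios of their action probabilities. If $M$ halts, three more agents switch on a reward that makes abstaining correct.

By Lemma 1, the theorem applies to the original objective (3) once reward noise is added. Any non-halting machine then shows that Properties 2, 3 and 4 of [1, Theorem 1] fail for HAPPO.

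**Corollary 1.** *For runs from the uniform policy in rational games with $n$ agents and $S$ states:*

1. *It is undecidable whether the Nash gap tends to zero.*
2. *No algorithm approximates the limiting return to within $c_0/3$.*
3. *Even among games in which the Nash gap tends to zero, no computable function of the game bounds the first iteration with gap below $c_0$.*

*Proof.* An algorithm for either of the first two tasks would decide halting. Given a bound as in the third, we could compute that many iterations of one run of $\mathcal G_M$, and their gaps, in exact rational arithmetic. This would also decide halting. ∎

### 4.3 Guarantees That Survive: Generic Games

The games above are necessarily exceptional.

**Theorem 2 (Generic Convergence).** *Fix everything in a game except its reward. For Lebesgue-almost every reward function, the following holds. Start a run from any policy of full support, draw the orders independently from a positive distribution, and break ties without knowledge of future orders. Then, almost surely, $\boldsymbol\pi_k$ converges to a Nash equilibrium, and*
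$$\mathrm{Gap}(\boldsymbol\pi_k)=O\big((1-\epsilon)^k\big).$$

The implied constant depends on the game and on the run. For almost every game, this strengthens the statement of [1] to convergence of the policy itself, with a rate.

### 4.4 A Convergent Clipping Rule

The trap arises because a rare action can grow only in proportion to its own probability. Removing this restriction makes the argument of [1] valid, and quantitative.

**Proposition 2 (Clipping with a Floor).** *Replace the upper constraint in Definition 1 by $p(b)\le\beta\pi(b)+\eta$, where $0<\eta\le\epsilon$. With independent uniform orders, in every game with $|r|\le1$ and from every initial policy,*
$$\sum_{k\ge0}\mathbb E\big[\mathrm{Gap}(\boldsymbol\pi_k)\big]\le\frac{2n|\mathcal S|}{\eta(1-\gamma)^2}.$$
*In particular, the Nash gap tends to zero almost surely.*

Theorem 2 and Proposition 2 are proved in Appendix D.

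## 5 Conclusion

Monotonic improvement and random ordering do not make clipped updates converge to Nash equilibria. They converge geometrically in almost every game, yet their convergence in a given game is undecidable.

Like the theory of [1], our results concern tabular policies, exact expectations and exact maximisation. They do not cover finite batches or entropy bonuses, and they say nothing against HATRPO. Our clock needs a large constant number of agents and an exact initial policy. We leave open whether two agents suffice, and whether runs can fail from an open set of initial policies.

## A Proofs of Preliminary Results

Let $A^+_b$ and $A^-_b$ be the expectations of the positive and negative parts of $\hat A$, given $a^i=b$. Splitting (3) by the sign of $\hat A$ turns it into

$$\sum_b\Big[A_b^+\min\big(p(b),\beta\pi(b)\big)-A^-_b\max\big(p(b),\alpha\pi(b)\big)\Big].\tag{4}$$

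### A.1 Proof of Proposition 1

Write $y=\pi^2(0)$. For agent 1, action 0 is better than action 1 by $2y-1$, which is initially positive. Thus $A_0^+>0$ and $A_0^-=A_1^+=0$. Since $\beta\pi^1_0(0)>1$, expression (4) increases strictly in $p(0)$, and its maximiser is $p(0)=1$. From then on, $\delta^2=y$ and $\delta^1\ge1-2y$. One of these is at least $1/3$, and (1) concludes the proof. ∎

### A.2 Proof of Lemma 1

Let $\bar A=2/(1-\gamma)$. We have $\hat A=Z\pm\nu$, where the sign is independent of $Z$ and of the actions, and $\mathbb E[Z\mid b]=q^i(b)-V_k(s)\in[-\bar A,\bar A]$. Hence $A_b^\pm\ge(\nu-\bar A)/2>\bar A$.

The $b$-term of (4) has slope $A_b^+>\bar A$ below $\alpha\pi(b)$, slope $q^i(b)-V_k(s)$ between the two limits, and slope $-A^-_b<-\bar A$ above $\beta\pi(b)$. If $p(b)<\alpha\pi(b)$, then some $b'$ has $p(b')>\pi(b')$, and moving a little mass from $b'$ to $b$ increases (4). The case $p(b)>\beta\pi(b)$ is symmetric. So every maximiser satisfies the ratio constraints, under which (4) equals $\langle p,q^i\rangle-V_k(s)$. ∎

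### A.3 Properties of Clipped Steps

**Lemma 3.** *Let $\pi$ have full support, let $q$ be a score vector, and let $\bar b$ be an action.*

*(a) If $q(b)>q(b')$, then every clipped step raises $b$ or lowers $b'$.*

*(b) Suppose that no other action ties with $\bar b$. If a feasible $p$ raises all actions that score above $\bar b$ and lowers all that score below it, then $p$ is the only clipped step.*

*(c) Suppose that $1-\pi(\bar b)<\eta_0\triangleq\min(\epsilon/\beta,\,1-1/\beta)$. Then every clipped step raises the actions that score above $\bar b$ and lowers those that score below it.*

*(d) Replace each action of a game by several identical copies. Summing probabilities over copies maps every run of the new game to a run of the old one, with the same values and gaps.*

*Proof.* For (a), one could otherwise move mass from $b'$ to $b$. For (b), $p$ uniquely maximises each term of $\sum_{b\ne\bar b}p(b)(q(b)-q(\bar b))$. For (c), every feasible $p$ has $\alpha<p(\bar b)\le1<\beta\pi(\bar b)$, so $\bar b$ is neither raised nor lowered, and (a) applies. For (d), summation maps one feasible set onto the other and preserves the objective. ∎

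By (d), any rational initial policy of full support can be made uniform: give each action a number of copies proportional to its probability. The total number can be the same for all agents and states. We may therefore use state-dependent action sets and non-uniform initial policies below.

## B Proof of the *Slow Clock* Lemma

Choose a prime $T\ge5$ so large that $\lambda$ is not a $T$-th power in $\mathbb Q$ and

$$\mu\triangleq\lambda^{2/T}-1<\alpha\gamma\epsilon/16 .$$

Then $\theta=\alpha(1+\mu)<1$. The rational number $\Theta\triangleq\theta^T=\alpha^T\lambda^2$ is not a $T$-th power either.

**Step 1: the intended trajectory.** Each agent has $T$ *main* and $T$ *rare* actions. We construct vectors $Y_k,X_k\in\mathbb Q^{2T}$ and $\sigma_k\in\{-1,0,1\}^{2T}$, for $k\in\mathbb Z$, with these properties.

- **(P1)** $Y_k$ is a distribution whose support is the set of main actions. $X_k$ sums to zero and is positive on rare actions. Moreover, $Y_{k+T}=Y_k$, $X_{k+T}=\Theta X_k$ and $\sigma_{k+T}=\sigma_k$.
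- **(P2)** From $k$ to $k+1$, both $Y_k(b)$ and $X_k(b)$ are multiplied by $\beta$ if $\sigma_k(b)=1$, and by $\alpha$ if $\sigma_k(b)=-1$. Exactly one action, the *pivot*, has $\sigma_k(b)=0$. It is a main action, and it satisfies $\alpha<Y_{k+1}(b)/Y_k(b)<\beta$.
- **(P3)** $Y_0,\dots,Y_{T-1},X_0,\dots,X_{T-1}$ form a basis.
- **(P4)** For each $\tau$ modulo $T$, some rare action $b_\tau$ has $\sigma_{\tau-1}(b_\tau)=\sigma_\tau(b_\tau)=-1$.

We need an algebraic fact. For $v\in\mathbb Q^T$ and $\vartheta\in\{1,\Theta\}$, extend $v$ to $\mathbb Z$ by $v^\vartheta(t+T)=\vartheta v^\vartheta(t)$. The matrix $(v^\vartheta(k-j))_{0\le k,j<T}$ has the eigenvectors $(\zeta^j)_j$, for $\zeta^T=\vartheta$, with eigenvalues $\sum_{t=0}^{T-1}v(t)\zeta^{-t}$. Both $z^T-\Theta$ and $1+z+\dots+z^{T-1}$ are irreducible over $\mathbb Q$. The matrix is therefore invertible whenever $v$ is positive and non-constant.

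None of the numbers $\alpha^T\lambda^m$, $0\le m\le T$, equals 1, so some $m\le T-1$ satisfies $\alpha^T\lambda^m<1<\alpha^T\lambda^{m+1}$. Let $w$ be the distribution on $\{0,\dots,T-1\}$ whose ratio $w(t+1)/w(t)$ is $\beta$ for $t<m$ and $\alpha$ for $m\le t\le T-2$. Then $\alpha<w(0)/w(T-1)<\beta$. Let $v(0)=1$, and let $v(t+1)/v(t)$ be $\beta$ for $t\equiv0,1\pmod T$ and $\alpha$ otherwise. Then $v(t+T)=\Theta v(t)$.

On main action $j$, put $Y_k=w^1(k-j)$ and $X_k=\xi_jw^\Theta(k-j)$. On rare action $j$, put $Y_k=0$ and $X_k=v(k-j)$. By the algebraic fact, there are rationals $\xi_j$ for which $X_0,\dots,X_{T-1}$, and hence all $X_k$, sum to zero.

The pivot is the main action with $k-j\equiv T-1$, and the other entries of $\sigma_k$ are read off the ratios. This gives (P1) and (P2). The matrix in (P3) is block triangular with invertible blocks. For (P4), take rare action $\tau-3$ modulo $T$.

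For large $n$, the vectors

$$p_k\triangleq Y_k+X_k/n,\qquad k\ge0,$$

are distributions of full support, and $p_{k+1}$ is feasible from $p_k$. By Lemma 3(b), it is the only clipped step from $p_k$ whenever, with $\bar b$ the pivot,

$$\sigma_k(b)\big(q(b)-q(\bar b)\big)>0\quad\text{for all }b\ne\bar b.\tag{5}$$

The same holds for the step from $Y_k$ to $Y_{k+1}$ on the main actions alone.

**Step 2: two smooth functions.** By (P3), there are rational linear functionals $\ell_\tau$ with $\ell_\tau(Y_k)=\mathbf 1[k\equiv\tau]$ and $\ell_\tau(X_k)=0$. Define the bilinear form

$$B(y,x)\triangleq\sum_{\tau=0}^{T-1}\ell_\tau(y)\,x(b_\tau).$$

It satisfies $B(X_k,\cdot)=0$ and $B(\cdot,Y_k)=0$. Put $\Delta_k=Y_{k+1}-Y_k$ and $\hat\sigma_k=\sigma_k/\langle\sigma_k,\Delta_k\rangle$. The denominator is positive by (P2). Let $\bar\gamma=1-\gamma/2$.

**Claim.** *There are $C^1$ functions $\varphi:\mathbb R^{2T}\to(0,\infty)$ and $\psi:\mathbb R^{2T}\to(0,1)$ with*

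$$\psi(Y_k)=\tfrac12,\qquad X_k(b_k)\,\varphi(Y_k)=\bar\gamma\theta^k,\tag{6}$$

*such that, for all $k$ and $u\in[0,1]$, the points $y=(1-u)Y_k+uY_{k+1}$ and $x=(1-u)X_k+uX_{k+1}$ satisfy*

$$\varphi(y)B(\cdot,x)+B(y,x)\nabla\varphi(y)+\gamma\theta^k\nabla\psi(y)=-\mu\theta^k(1-\epsilon u)\,\hat\sigma_k.\tag{7}$$

**Proof of Claim.** The points $y$ trace a closed polygon $\Gamma$, which is simple by (P3). We prescribe values and gradients on $\Gamma$, making all choices $T$-periodic in $k$, and then extend them.

Let $W_k(u)=(1-u)X_k(b_k)+uX_k(b_{k+1})>0$. By (P4), both $b_k$ and $b_{k+1}$ are lowered at iteration $k$, so

$$B(y,x)=(1-\epsilon u)W_k(u),\qquad B(\Delta_k,x)=(1-\epsilon u)W_k'(u).\tag{8}$$

At the vertices, define the prospective gradient of $\psi$ by

$$\omega(Y_k)=\frac{\mu\,(\theta\hat\sigma_k-\alpha\hat\sigma_{k-1})}{\gamma(1-\theta)}.\tag{9}$$

Choose $h_k\in C^1[0,1]$ that vanishes at both ends, has end derivatives $\langle\omega(Y_k),\Delta_k\rangle$ and $\langle\omega(Y_{k+1}),\Delta_k\rangle$, and satisfies

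$$|h_k|\le\frac\alpha8,\qquad\int_0^1\frac{h_k(u)}{(1-\epsilon u)^2}\,du=\frac{(1+\bar\gamma)\mu}{\gamma\epsilon}.$$

This is possible because the required integral lies in $(0,\alpha/8)$, the weight is at least 1, and the end conditions can be met on arbitrarily short intervals. Put

$$f_k(u)=\bar\gamma-\mu u-\gamma\int_0^u\frac{h_k'(t)}{1-\epsilon t}\,dt.$$

Integration by parts gives $f_k(1)=\bar\gamma(1+\mu)$ and $f_k\ge\bar\gamma-\mu-1/4>0$. On the $k$-th edge, set

$$\psi(y)=\tfrac12+h_k(u),\qquad\varphi(y)=\theta^kf_k(u)/W_k(u).$$

Since $X_{k+1}(b_{k+1})=\alpha X_k(b_{k+1})$ and $\theta=\alpha(1+\mu)$, these definitions agree at the vertices and satisfy (6).

Extend $\omega$ continuously along each edge so that $\langle\omega,\Delta_k\rangle=h_k'$. As $B(y,x)>0$, we can define a second field $\tilde\omega$ by solving (7) for $\nabla\varphi$, with $\omega$ in place of $\nabla\psi$. Equation (9) says exactly that the two edges at a vertex give the same solution, so $\tilde\omega$ is continuous. Pairing (7) with $\Delta_k$ and using (8), we obtain

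$$\varphi W_k'+W_k\langle\tilde\omega,\Delta_k\rangle=\theta^kf_k'.$$

Hence $\langle\tilde\omega,\Delta_k\rangle$ is the derivative of $\varphi$ along the edge.

Whitney's extension theorem [20] now applies. It says that a function $\phi$ on a compact set extends to a $C^1$ function with a prescribed continuous gradient $\Omega$ on that set, provided that $\phi(y')-\phi(y)-\langle\Omega(y),y'-y\rangle=o(|y'-y|)$ uniformly. For $(\psi,\omega)$ and $(\varphi,\tilde\omega)$, this follows by integration, since nearby points of $\Gamma$ are joined within $\Gamma$ by a path of length $O(|y'-y|)$. Blending both extensions with the constant $1/2$ outside a small neighbourhood of $\Gamma$ gives the required ranges. The claim is proved.

**Step 3: the game.** Let $e_b$ be the unit vector of action $b$. For a joint action, write $\hat a=\frac1n\sum_ie_{a^i}$ and $\hat a^{jl}=\hat a-(e_{a^j}+e_{a^l})/n$. The reward at $s_*$ is

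$$r(s_*,\mathbf a)=-\frac1{n(n-1)}\sum_{j\ne l}B(e_{a^j},e_{a^l})\,\varphi(\hat a^{jl}).$$

The game stays at $s_*$ with probability $\psi(\hat a)$. Otherwise, it moves to the absorbing state, which has one action and zero reward. Each state $s_\tau$ is a separate copy of $s_*$ in which the $\tau$-th term of $B$ is multiplied by $1-1/n$.

Only finitely many values of $\varphi$ and $\psi$ are used. We replace them by rationals within distance $n^{-2}$, keeping their ranges and using the same values in all copies.

**Step 4: the agents follow $p_k$.** Below, $o(1)$ refers to $n\to\infty$ and is uniform in $k$, in the agent, and in its set of predecessors. Suppose that all agents play $p_k$ at $s_*$. By independence and (6),

$$V_k(s_*)=-\frac{X_k(b_k)}{n}\cdot\frac{\mathbb E\varphi(\hat a^{12})}{1-\gamma\mathbb E\psi(\hat a)}=-\frac{\theta^k}n\big(1+o(1)\big).\tag{10}$$

Consider agent $i$, and suppose that its predecessors, a fraction $u$ of its teammates, have moved to $p_{k+1}$. Write teammate $j$'s policy as $Y^j+X^j/n$. The averages of the $Y^j$ and of the $X^j$ are the points $y$ and $x$ of the Claim. Given $a^i$, each of $\hat a$ and $\hat a^{jl}$ has mean $y+O(1/n)$ and variance $O(1/n)$. By uniform continuity of the functions and their gradients, therefore,

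$$\mathbb E\varphi(\hat a^{ij})=\varphi(y)+o(1),\qquad n\big(\mathbb E[\psi(\hat a)\mid b]-\mathbb E[\psi(\hat a)\mid\bar b]\big)=\langle\nabla\psi(y),e_b-e_{\bar b}\rangle+o(1),$$

where we condition on $a^i$ and $\bar b$ is the pivot. The second estimate also holds for $\varphi(\hat a^{jl})$, with $\nabla\varphi$, when $i\notin\{j,l\}$. The rounding affects only the error terms.

We split $n(q^i(\bar b)-q^i(b))$ into four parts.

- The reward terms with $l=i$ give
$$D(b)\triangleq\frac1{n-1}\sum_{j\ne i}B(Y^j,e_b)\,\mathbb E\varphi(\hat a^{ij}).$$
This is non-negative, and it is *exactly* zero unless $b\in\{b_k,b_{k+1}\}$.
- The reward terms with $j=i$ give $\frac1n\big[\varphi(y)B(e_b-e_{\bar b},x)+o(1)\theta^k\big]$.
- The remaining reward terms give $\frac1n\big[B(y,x)\langle\nabla\varphi(y),e_b-e_{\bar b}\rangle+o(1)\theta^k\big]$.
- By (10), the continuation value gives $\frac1n\big[\gamma\theta^k\langle\nabla\psi(y),e_b-e_{\bar b}\rangle+o(1)\theta^k\big]$.

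Adding them and applying (7), we find

$$n\big(q^i(\bar b)-q^i(b)\big)=D(b)-\frac{\theta^k}{n}\Big(\mu(1-\epsilon u)\hat\sigma_k(b)+o(1)\Big).\tag{11}$$

By (P4), $D(b)=0$ whenever $\sigma_k(b)=1$. Hence (5) holds once $n$ is large, and agent $i$ moves to $p_{k+1}$.

At $s_\tau$, the factor $1-1/n$ preserves the sign and support of $D$, and otherwise changes only the error terms. Fix one sufficiently large $n\ge9$. By induction over the updates, every run from $p_0$ follows $p_k$ at every clock state.

**Step 5: the two properties.** The values are $O(\theta^k)$ by (10). By (11) with $u=0$, no action outscores the pivot by more than $O(\theta^k)$. Only rare actions can trail it by more, and their total probability is $O(\theta^k)$. This proves Property 1. Finally, all clock states carry the same policies, so

$$V_k(s_\tau)-V_k(s_*)=\frac{\ell_\tau(p_k)\,p_k(b_\tau)}{n}\cdot\frac{\mathbb E\varphi(\hat a^{12})}{1-\gamma\mathbb E\psi(\hat a)}=-\frac{V_k(s_*)}{n}\,\mathbf 1[k\equiv\tau].$$

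Together with (10), this proves Property 2. ∎

## C Proof of Theorem 1

Fix the clock of Lemma 2, which does not depend on $M$. Scale its rewards so that all its values, under every policy, are at most $1/(2T+4)$ in absolute value. This changes no run. Take $c_1$ rational.

**Step 1: a reversible machine.** A *counter machine* has finitely many control states, finitely many non-negative integer counters, and instructions $(c,i,\mathsf x,c')$. Such an instruction passes control from $c$ to $c'$. It either requires counter $i$ to be zero ($\mathsf x=\mathsf Z$), requires it to be positive ($\mathsf x=\mathsf P$), or adds $\mathsf x\in\{-1,0,1\}$ to it. The machine is *deterministic* if any two instructions with the same source are a $\mathsf Z$-test and a $\mathsf P$-test of one counter. It is *reversible* if the same holds for any two instructions with the same target.

Deterministic counter machines simulate Turing machines [19], and Morita [18] gives an effective step-by-step simulation of them by deterministic reversible ones. From $M$ we can thus compute a deterministic reversible counter machine, started with zero counters, with the following behaviour. If $M$ halts, it reaches a state $c_f$ with no outgoing instruction. Otherwise, it runs forever.

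Add a new counter $i_0$, new states $c',c''$, and the instructions $(c_f,i_0,\mathsf Z,c')$, $(c',i_0,+1,c'')$ and $(c'',i_0,\mathsf P,c')$. The machine remains deterministic and reversible, and its sequence of configurations $C_0,C_1,\dots$ is now infinite. Call $c_f,c',c''$ the *halted* states. If $M$ halts, all late configurations are halted. Otherwise, none is.

**Step 2: storing and reading configurations.** Encode a configuration by an integer vector $z$ that lists the indicator of each control state and the value of each counter. A *machine agent* has an action *rest*, and two actions $\iota^+,\iota^-$ for each coordinate $\iota$. A policy $p$ of full support *holds* the configuration if

$$p(\iota^+)=\lambda^{z_\iota}\,p(\iota^-)\quad\text{for all }\iota.$$

Lowering every action other than rest preserves the configuration held. One instruction changes each coordinate by at most 1. To pass from $C_j$ to $C_{j+1}$, it therefore suffices to raise $\iota^+$ where $z_\iota$ increases, raise $\iota^-$ where it decreases, and lower all other non-rest actions.

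Call a function $\chi$ from configurations to $\{\pm1\}$ *simple* if, for each control state, it depends only on whether one particular counter is zero. By determinism, each non-rest action $b$ has a simple function $\chi_b^\to$ with $\chi_b^\to(C_j)=1$ exactly when $b$ must be raised in this passage. By reversibility, it also has a simple function $\chi_b^\leftarrow$ with $\chi_b^\leftarrow(C_{j+1})=\chi_b^\to(C_j)$.

Suppose that $p$ and $p'$ both hold $C$. Then $p(c^+)-p(c^-)$ is positive for the current control state and zero for all others. Also, $p'(i^+)-\frac{1+\lambda}2p'(i^-)$ is positive if counter $i$ is positive, and negative if it is zero. For any simple $\chi$, we can thus choose each $U_c$ to be plus or minus such a counter functional, or $\pm1$, so that

$$L_\chi(p,p')\triangleq\sum_c\big(p(c^+)-p(c^-)\big)\,U_c(p')$$

is non-zero and has sign $\chi(C)$. Likewise, let $H(p)=\sum_c\pm(p(c^+)-p(c^-))$, with the plus sign for halted states.

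We evaluate these forms on actions by identifying an action with its unit vector. Their expectations under independent actions are then their values at the policies.

**Step 3: the game.** Add one state $s_{\mathrm w}$ to the clock, and let $d$ be uniform on all $S=T+3$ states. At $s_{\mathrm w}$, nine agents have the following roles, and the others have a single action.

- The *leader* has the $T$ main actions, and starts at $Y_0$.
- The *bettor* can rest, or bet on some $\tau\in\{0,\dots,T-1\}$.
- Three *triggers* can each rest or *go*.
- Four machine agents form two pairs, I and II. They start by holding $C_0$.

The reward at $s_{\mathrm w}$ is

$$R(\mathbf a)=\sum_\tau\mathbf 1[a^{\mathrm{bet}}=\tau]\big(2T\ell_\tau(e_{a^{\mathrm{lead}}})-1\big)+2T\cdot\mathbf 1[\text{the bettor rests and all triggers go}].$$

Since $\sum_\tau\ell_\tau$ agrees with total mass on the basis (P3), we have $\sum_\tau\ell_\tau(e_b)=1$. A uniformly random bet therefore earns exactly 1, whatever the other agents do.

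The *phase* of iteration $k$ is $k\bmod T$. In each phase, one pair is read and the other is written:

| Phase $\tau$ | Read pair | Written pair | Function $\chi_b$ |
|---|---|---|---|
| $0$ | I | II | $\chi_b^\to$ |
| $1$ | II | I | $\chi_b^\leftarrow$ |
| $\ge2$ | I | II | $-1$ |

With $a',a''$ the actions of the read pair, define

$$F_\tau(\mathbf a)=\sigma_\tau(a^{\mathrm{lead}})-K\cdot\#\{\text{read agents not resting}\}+\sum_{\substack{i\text{ written}\\a^i\ne\text{rest}}}L_{\chi_{a^i}}(a',a'')+H(a')\cdot\#\{\text{triggers going}\}.$$

Here $K$ is an integer larger than the oscillation of the sum of the last two terms, in every phase.

From $s_{\mathrm w}$, the game moves to each $s_\tau$ with probability $\frac1{T+1}+\kappa F_\tau(\mathbf a)$, and otherwise to $s_*$. The choice $\kappa=1/(T(T+1)\max_{\tau,\mathbf a}|F_\tau(\mathbf a)|)$ makes this a distribution. The clock never leads to $s_{\mathrm w}$, so Lemma 2 still applies, and it gives

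$$Q_k(s_{\mathrm w},\mathbf a)=R(\mathbf a)+\gamma\kappa g_kF_{k\bmod T}(\mathbf a)+\gamma\Big(V_k(s_*)+\frac{g_k}{T+1}\Big).\tag{12}$$

The last term does not depend on $\mathbf a$, and it tends to zero.

It remains to fix the initial probabilities. Each machine agent and the bettor start with total non-rest probability below $\eta_0/\lambda^2$. Let $\eta_1$ be the smallest initial probability of a machine action. Each bet starts with probability $\eta_2$, and each trigger goes with probability $\eta_3$. We take $\eta_2$ and $\eta_3$ to be rationals small enough for the estimates below, all of whose constants are computable from $M$.

**Step 4: the run.** We argue by induction over the individual updates, and we use the following bound. Suppose that an action is lowered in all but at most two iterations of each period. Its probability at iteration $k$, divided by its initial probability, is then at most

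$$\alpha^k\lambda^{2\lceil k/T\rceil}\le\lambda^2\theta^k.\tag{13}$$

As long as this holds for their non-rest actions, Lemma 3(c) applies to the bettor and to the machine agents, with rest as $\bar b$.

*The machine.* The reward $R$ does not involve the machine agents. By the choice of $K$, a read agent lowers all its non-rest actions. Its old and new policies thus hold the same configuration $C$. For a written agent, the score of $b$ minus that of rest is $\gamma\kappa g_kL_{\chi_b}$. This has sign $\chi_b(C)$, whichever read agents have already updated.

Consequently, if both pairs hold $C_j$ at iteration $jT$, then phase 0 moves pair II to $C_{j+1}$, and phase 1 moves pair I there. The other phases preserve the configuration. Each non-rest action is raised at most once per period and lowered otherwise, so (13) persists.

*The bettor and the leader.* Let $\bar e$ be the probability that all triggers go, under the policies that the bettor faces. The score of bet $\tau$ minus that of rest is

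$$2T\ell_\tau(\pi^{\mathrm{lead}})-1-2T\bar e.\tag{14}$$

While the leader plays $Y_k$ or $Y_{k+1}$, this is negative unless $\tau\equiv k$ or $\tau\equiv k+1$. So (13) persists for every bet.

Up to a constant, the leader's score of $b$ is then $\gamma\kappa g_k\sigma_k(b)+O(\eta_2\theta^k)$. Since $g_k\ge c_1\theta^k$, condition (5) holds for small $\eta_2$. The leader therefore moves from $Y_k$ to $Y_{k+1}$. This closes the induction, whatever the triggers do.

*The triggers.* For a trigger, the score of go minus that of rest is

$$\gamma\kappa g_kH(p)+2T\Pr(\text{the bettor rests and the other two triggers go}),\tag{15}$$

where $p$ is the policy of the first read agent. No probability falls faster than $\alpha^k$, so $|H(p)|\ge(\lambda-1)\eta_1\alpha^{k+1}$.

**Step 5: the two cases.** Suppose that $M$ does not halt. Then $H(p)<0$ at all times. Since $\theta>\alpha$, the first term of (15) is at most $-\gamma\kappa c_1(\lambda-1)\eta_1\alpha^{2k+1}$. If go has always been lowered so far, the second term is at most $2T\eta_3^2\alpha^{2k}$. For small $\eta_3$, go is therefore lowered forever.

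It follows that $\mathbb E_{\boldsymbol\pi_k}R\to0$, and hence $J(\boldsymbol\pi_k)\to0$. For small $\eta_2$ and $\eta_3$, we also have $\mathbb E_{\boldsymbol\pi_k}R\le1/2$ for all $k$. A random bet earns 1 and does not affect the transitions, so $\delta_k^{\mathrm{bet}}(s_{\mathrm w})\ge1/2$. By (1), $\mathrm{Gap}(\boldsymbol\pi_k)\ge1/(2S)$.

Suppose that $M$ halts. Then (15) is eventually positive. By Lemma 3(a), each later update raises go or lowers rest, so every trigger's probability of going tends to 1. Expression (14) is then eventually negative for all bets, and the bettor rests with probability tending to 1.

The local gaps of the triggers and the bettor thus tend to zero. All other local gaps are $O(\theta^k)$, by (12), (13) and Lemma 2. Hence $\mathrm{Gap}(\boldsymbol\pi_k)\to0$ by (1), and $J(\boldsymbol\pi_k)\to2T/S$.

**Step 6: the equilibria.** At any Nash equilibrium, (1) forces $\delta^{\mathrm{bet}}(s_{\mathrm w})=0$, so $\mathbb ER\ge1$. By the scaling of the clock, the return is at least

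$$\frac1S\Big(1-\frac{T+2}{2T+4}\Big)=\frac1{2S}.$$

The rewards are bounded independently of $M$. Dividing them by a fixed integer brings them into $[-1,1]$, and dividing $1/(2S)$ by that integer gives $c_0$. Finally, Lemma 3(d) makes the initial policy uniform. ∎

## D Proofs of the Convergence Results

### D.1 Proof of Theorem 2

Call a joint policy *balanced* if $Q^i_{\boldsymbol\pi}(s,b)=V_{\boldsymbol\pi}(s)$ whenever $\pi^i(b|s)>0$.

**Step 1: limit points are balanced.** Let $G^i_k(s)$ be the gain in score that agent $i$ would obtain at $s$ by updating first at iteration $k$. Each agent comes first with a fixed positive probability, and values are bounded. Hence (2) gives $\sum_k\mathbb EG_k^i(s)<\infty$, and $G^i_k(s)\to0$ almost surely.

An agent can always move mass $\min(\epsilon,\beta-1)\cdot\min(\pi(b),\pi(b'))$ between two actions $b$ and $b'$. At a limit point, all actions in an agent's support must therefore have equal values.

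**Step 2: generic rewards.** We show that, for almost every $r$:

- (i) distinct balanced policies have distinct returns;
- (ii) at a balanced policy, every unplayed action has $Q^i_{\boldsymbol\pi}(s,b)\ne V_{\boldsymbol\pi}(s)$.

Write $J(\boldsymbol\pi)=\langle r,\rho_{\boldsymbol\pi}\rangle$, where $\rho_{\boldsymbol\pi}$ is the discounted state-action occupancy. As $d$ is positive, the map $\boldsymbol\pi\mapsto\rho_{\boldsymbol\pi}$ is smooth near the policy polytope and has a smooth left inverse. It is thus an injective immersion. Consequently, for any linearly independent directions in policy space, the map from $r$ to the corresponding derivatives of $J$ is onto.

By the policy gradient formula, a policy is balanced exactly when it is a critical point of $J$ on the relatively open face that contains it. For each of the finitely many faces, the critical pairs $(\boldsymbol\pi,r)$ form a manifold of the same dimension as the reward space. By Sard's theorem, applied to the projection onto $r$, all critical points are non-degenerate for almost every $r$.

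Requiring an unplayed action to have zero advantage adds one independent equation. The resulting manifold has lower dimension and projects to a null set. This proves (ii).

By the implicit function theorem, countably many smooth branches $r\mapsto\boldsymbol\pi(r)$ cover all non-degenerate critical points. The return along a branch has gradient $\rho_{\boldsymbol\pi(r)}$ in $r$. Where two branches differ, so do these gradients. Their returns can then agree only on a hypersurface, which proves (i).

**Step 3: Nash equilibrium.** By monotonicity, all limit points have the same return. By Step 1 and (i), $\boldsymbol\pi_k$ converges to a balanced policy $\bar{\boldsymbol\pi}$, and the scores converge to $Q^i_{\bar{\boldsymbol\pi}}$.

The ratios of the actions played by $\bar{\boldsymbol\pi}$ tend to 1, so these actions are eventually neither raised nor lowered. By Lemma 3(a), an unplayed action of positive advantage would be raised at every late iteration. This is impossible, because its probability is positive and tends to zero. Thus $\bar{\boldsymbol\pi}$ is a Nash equilibrium.

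**Step 4: the rate.** By (ii) and Lemma 3(a), every unplayed action is lowered at every late iteration. Its probability is therefore $O(\alpha^k)$.

Suppose that, for infinitely many $k$, $Q_k^i(s,\cdot)$ is non-constant on the support of $\bar\pi^i(\cdot|s)$. By the conditional Borel–Cantelli lemma, agent $i$ almost surely comes first at infinitely many of these iterations. Each time, it raises or lowers a played action, contradicting Step 3.

So $Q^i_k(s,\cdot)$ is eventually constant on that support, and maximal there. Hence $\delta^i_k(s)=O(\alpha^k)$, and (1) finishes the proof. ∎

### D.2 Proof of Proposition 2

For every action $b$, the mixture $(1-\eta)\pi+\eta e_b$ is now feasible. If agent $i$ updates first, it therefore gains at least $\eta\,\delta^i_k(s)$ at each state. By (2),

$$\mathbb E\big[V_{k+1}(s)-V_k(s)\big]\ge\frac\eta n\sum_i\mathbb E\,\delta^i_k(s).$$

Sum over $k$ and $s$, use $|V_k|\le1/(1-\gamma)$, and apply (1). ∎
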